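# Near-optimal estimation of Rényi entropy and cross-platform fidelity from single-qubit measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential rate at which copies of an unknown $n$-qubit state are needed to estimate its second Rényi entropy from single-qubit measurements. A non-adaptive protocol using Pauli bases achieves error $\varepsilon$ with $\tilde O(10^{n/2}/\varepsilon^2)$ copies. For every fixed small $\varepsilon$ this is optimal up to a polynomial in $n$, even among adaptive protocols. The same holds for the cross-platform fidelity of two unknown states. For sites of dimension $q$, the number $10$ is replaced by $q^3+q^2-q$. We also estimate purity, inner product and Frobenius distance to additive error $\varepsilon$ with $\tilde O(3.4^{n/2}/\varepsilon^2)$ copies. This is exponentially fewer than the previous bounds $O(5.25^{n/2})$ and $\tilde O(2^n)$.

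## 1 INTRODUCTION

The *purity* of a quantum state $\rho$ on a $d$-dimensional space is $P(\rho)=\operatorname{Tr}\rho^2$. It is the collision probability of the spectrum of $\rho$, so it ranges from $1/d$ for the maximally mixed state to $1$ for a pure state. Two quantities derived from it are the *second Rényi entropy* and the *cross-platform fidelity*:
$$
S_2(\rho)=-\log P(\rho),\qquad \mathcal F(\rho,\sigma)=\frac{\operatorname{Tr}\rho\sigma}{\max\{P(\rho),P(\sigma)\}} .
$$
The first is used to quantify entanglement in quantum simulators (Brydges et al., 2019). The second is used to compare states prepared by different devices (Elben et al., 2020).

Both are usually learned from *local randomized measurements*. One draws a random basis for each qubit, measures several copies of the state in the resulting product basis, and repeats. No entangling operations are needed, but the number of copies grows exponentially with the number of qubits. To our knowledge, the best possible base of this exponential was not known.

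### 1.1 Our contributions

**Relative estimation:** We estimate the purity of any $n$-qubit state to relative error $\varepsilon$ using $\tilde O(10^{n/2}/\varepsilon^2)$ copies. This gives $S_2$ and $\mathcal F$ to additive error $\varepsilon$. The base $\sqrt{10}\approx3.16$ improves on the base $4$ implied by earlier work, and it is optimal. More generally, the optimal base for sites of dimension $q$ is $\sqrt{q^3+q^2-q}$.

**Suboptimality of the usual design:** Suppose the bases are independent random Pauli bases and each is measured equally often. Then every estimator of $S_2$ needs $\tilde\Omega(28^{n/2})$ copies, where $\sqrt{28}\approx5.29$.

**Additive estimation:** We estimate $P(\rho)$, $\operatorname{Tr}\rho\sigma$ and $\|\rho-\sigma\|_F$ to additive error $\varepsilon$ using $\tilde O((17/5)^{n/2}/\varepsilon^2)$ copies, where $\sqrt{17/5}\approx1.84$. We do not claim that this base is optimal.

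Both upper bounds come from one algorithm, which compares all pairs of outcomes observed in a common basis. Large groups of copies supply many pairs, while small groups explore many bases, and no single group size suits every state. The algorithm uses all sizes at once. A group contributes only when its estimate exceeds its noise level.

All proofs are in the supplementary material.

## 2 RELATED WORK

Estimating purity from random measurements was proposed by van Enk and Beenakker (2012). The pairwise kernel we use for product bases is due to Elben et al. (2019) and Brydges et al. (2019). Classical shadows (Huang, Kueng and Preskill, 2020) instead use a fresh basis for every copy. Huang, Wang and Xu (2026) study the worst-case cost of both approaches for inner products.

If each copy may be measured in an entangled basis, then $\Theta(\sqrt d)$ copies are necessary and sufficient for constant additive error (Chen et al., 2021; Anshu et al., 2022). Lee and Wadhwa (2026) study the dependence on the error. Constant relative error needs $\Omega(d^{3/2})$ copies in that model, because it suffices for testing whether a state is maximally mixed (Chen et al., 2022).

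For single-qubit measurements, Yu (2020) tests equality of states with $\tilde O(4^n/\varepsilon^2)$ copies, and Grewal et al. (2026) estimate Frobenius distance with $\tilde O(2^n/\varepsilon^2)$ copies. Both sample individual Pauli observables at several precisions. The work closest to ours is that of Acharya et al. (2026), who show that testing for the maximally mixed state takes $\tilde\Theta(10^{n/2}/\varepsilon^2)$ copies. (The results of Grewal et al. and Acharya et al. (2026) are quoted from memory. No proof below depends on them.)

Our techniques have classical precedents. Busa-Fekete and Syed (2025) estimate collision probability by giving each group of samples a common random hash, using all pairs within a group, and taking a median. Our statistic for one group has the same form. Spreading a budget over geometric group sizes is Levin's work investment strategy (see Goldreich, 2017), and the telescoping sum is that of multilevel Monte Carlo (Giles, 2008). Our adaptive lower bound follows the posterior-mean argument of Acharya et al. (2022), applied to high-weight perturbations as in Acharya et al. (2025).

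## 3 PRELIMINARIES

States live on $n$ sites of dimension $q\ge2$, so $d=q^n$. We write
$$B=q^3+q^2-q,$$
which equals $10$ for qubits. All implicit constants are absolute. The notation $\tilde O$ hides powers of $\log(d/\varepsilon)$, and we assume $\varepsilon,\delta\in(0,\frac12]$.

In the **relative estimation problem**, the goal is to output $\hat P$ with $|\hat P-P(\rho)|\le\varepsilon P(\rho)$. In the **additive estimation problem**, the goal is to estimate $P(\rho)$, $\operatorname{Tr}\rho\sigma$ or $\|\rho-\sigma\|_F$ within $\varepsilon$. Guarantees must hold for all states.

Our protocols are *non-adaptive single-site protocols*: every copy is measured in a product basis, and all bases are chosen in advance. The basis $(e_x)_{x\in[q]}$ of each site is drawn independently from an ensemble satisfying
$$
\mathbb E\sum_x\big(|e_x\rangle\langle e_x|\big)^{\otimes2}=\frac{I+\mathbb S}{q+1},\tag{1}
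$$
where $\mathbb S$ is the swap operator. Haar-random bases satisfy (1). For qubits, so does a uniform choice among the three Pauli bases.

Our main lower bound covers the larger class of *separable protocols*. These measure one copy at a time, using any finite POVM whose elements are nonnegative combinations of projectors onto product vectors. The POVM may depend on earlier outcomes and on random coins. In particular, the basis of one site may depend on the outcomes at other sites.

To treat all tasks together, we use the notion of a *source*. For each shot, a source independently draws an observed sign $\xi\in\{\pm1\}$ and a state $\omega$. Its *signal* is $A=\mathbb E[\xi\omega]$ and its *background* is $\tau=\mathbb E[\omega]$. We need three sources.

| Draw $(\xi,\omega)$ | Signal $A$ | Background $\tau$ |
|---|---|---|
| $(+1,\rho)$ | $\rho$ | $\rho$ |
| $(+1,\rho)$ or $(+1,\sigma)$, equally likely | $(\rho+\sigma)/2$ | $(\rho+\sigma)/2$ |
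| $(+1,\rho)$ or $(-1,\sigma)$, equally likely | $(\rho-\sigma)/2$ | $(\rho+\sigma)/2$ |

Two laboratories can implement the last two sources with classical communication. They measure in a shared basis, and a referee keeps one of the two outcomes at random.

## 4 RELATIVE ESTIMATION

A shot in a product basis $b$ returns a sign $\xi$ and an outcome $x\in[q]^n$. The *score* of two shots $(\xi,x)$ and $(\xi',x')$ is $\xi\xi'k(x,x')$, where
$$
k(x,x')=\prod_{i=1}^n\big((q+1)\mathbf 1\{x_i=x_i'\}-1\big).
$$
Let $g(b)$ be the mean score of two independent shots in basis $b$, and let $s(b)^2$ be their mean squared score. The average of $g(b)$ over bases is $\operatorname{Tr}A^2$. The difficulty is that much of this average may come from exponentially rare bases.

With $m$ shots we can detect $g(b)$ once it exceeds about $s(b)/m$. So the rare bases with large $g(b)$ need only small groups, and we can afford many of those. Algorithm 1 sets insignificant estimates to zero and corrects the resulting bias with fewer, larger groups.

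> **Algorithm 1: Estimation of $\operatorname{Tr}A^2$**
>
> **Parameters:** Number of levels $L$, and either the *fixed rule* with a value $s_0$ or the *empirical rule*.
>
> 1. For each level $j=1,\dots,L$, create $2^{L-j}$ groups. For each group, draw an independent product basis and take $R=16L+1$ batches of $2^j$ shots in that basis.
> 2. In each group of level $j$, compute $Y_m$ for $m\in\{2^{j-1},2^j\}$. Set $Y_1=0$. For $m\ge2$, use the first $m$ shots of each batch as follows.
>    - Let $Z_m$ be the median, over batches, of the average score of all pairs of distinct shots. Define $V_m$ in the same way from the squared scores.
>    - Let $\hat s_m=s_0$ under the fixed rule, and $\hat s_m=\sqrt{2V_m}+150d/m$ under the empirical rule.
>    - Let $Y_m=Z_m$ if $Z_m>7\hat s_m/m$, and $Y_m=0$ otherwise.
> 3. Let $\Delta_j$ be the average of $Y_{2^j}-Y_{2^{j-1}}$ over the groups of level $j$.
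> 4. Output $\hat G=\sum_{j=1}^L\Delta_j$.

The algorithm takes $LR2^L$ shots. The choice of rule affects only the classical processing.

For relative estimation we use the source $(+1,\rho)$ and process the same data several times. For $h=0,1,\dots,\lfloor\log_2d\rfloor$, let $\hat G_h$ be the output under the fixed rule with $s_0=B^{n/2}2^{-h}$. We return the first $\hat G_h$ that exceeds $2^{-h}/4$, or $1/d$ if there is none. The final estimate $\hat P$ is the median of $O(\log\frac1\delta)$ independent runs.

**Theorem 1.** *For any ensemble satisfying (1) and a suitable $L$, this protocol uses*
$$
O\!\left(\frac{B^{n/2}}{\varepsilon^2}\log^3\frac d\varepsilon\,\log\frac1\delta\right)
$$
*copies. For every $\rho$, it satisfies $|\hat P-P(\rho)|\le\varepsilon P(\rho)$ with probability at least $1-\delta$.*

**Corollary 1.** *With the same order of copies, non-adaptive single-site protocols estimate $S_2(\rho)$ and $\mathcal F(\rho,\sigma)$ within $\varepsilon$ with probability at least $1-\delta$.*

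### 4.1 Lower bound

Adaptivity cannot improve the base.

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that the following holds for all $n\ge1$, $q\ge2$ and $\varepsilon\le\varepsilon_0$. A separable protocol that estimates $S_2$, or $\mathcal F$, within $\varepsilon$ with probability at least $2/3$ on all inputs uses*
$$
\Omega\!\left(\frac{B^{n/2}}{n^{1/4}\,\varepsilon}\right)
$$
*copies.*

For fixed small $\varepsilon$, the complexity of both tasks is therefore
$$
\tilde\Theta\big(B^{n/2}\big)=\tilde\Theta\Big(d^{3/2}\,\big(1+q^{-1}-q^{-2}\big)^{n/2}\Big).
$$
The second factor is the price of measuring the sites separately. Taking $q=2^t$ gives the optimal rate for a device that can entangle qubits only within fixed blocks of size $t$.

### 4.2 Groups of a single size

The usual protocol uses one group size, and classical shadows are the case where that size is one. For Pauli bases, no estimator can make this design optimal.

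**Theorem 3.** *Let $q=2$ and $\varepsilon\le\varepsilon_0$. Suppose a protocol draws $M$ independent uniform Pauli bases and measures $m$ copies in each. If it estimates $S_2$ within $\varepsilon$ with probability at least $2/3$ on all states, then $Mm=\Omega\big(28^{n/2}/(n^{1/4}\varepsilon)\big)$.*

### 4.3 Comparison to previous work

Since $P(\rho)=1/d+\|\rho-I/d\|_F^2$, the estimator of Grewal et al. (2026) gives relative error $\varepsilon$ with $\tilde O(4^n/\varepsilon^2)$ copies. This is the best earlier bound we know. Theorem 1 gains an exponential factor by using the whole outcome string of each measurement.

For qubits, the base in Theorem 2 already appears in the testing lower bound of Acharya et al. (2026). We give a direct proof for every $q$. The main new point is the upper bound: estimating the entropy of an arbitrary state has the same exponential cost as testing for the maximally mixed state.

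## 5 ADDITIVE ESTIMATION

The fixed rule treats every basis as if it were the noisiest one. For nearly pure states this is wasteful, because few bases are that noisy. The empirical rule estimates the noise in each basis separately. Its cost depends on the correlation between $g(b)$ and $s(b)$, which we can bound for Haar-random bases.

**Theorem 4.** *Let $q=2$. Algorithm 1, with Haar-random single-qubit bases and the empirical rule, yields estimates of $P(\rho)$, $\operatorname{Tr}\rho\sigma$ and $\|\rho-\sigma\|_F$ that are accurate within $\varepsilon$ with probability at least $1-\delta$, using*
$$
O\!\left(\frac{(17/5)^{n/2}}{\varepsilon^2}\log^3\frac d\varepsilon\,\log\frac1\delta\right)
$$
*copies.*

**Corollary 2.** *For two unknown $n$-qubit states, a non-adaptive single-qubit protocol distinguishes $\rho=\sigma$ from $\|\rho-\sigma\|_1\ge\varepsilon$ with probability at least $2/3$ using $\tilde O\big((68/5)^{n/2}/\varepsilon^2\big)$ copies.*

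### 5.1 Comparison to previous work

Huang, Wang and Xu (2026) prove a bound of $O(5.25^{n/2})$ for inner products at fixed error, which has base about $2.29$. Sampling individual Pauli observables gives base $2$. Theorem 4 gives base about $1.84$. Corollary 2 likewise lowers the base $4$ of Yu (2020) to about $3.69$.

A sharper variance bound for the usual all-pairs estimator could not give Theorem 4. For a pure product state and Haar-random bases, $\mathbb Eg^2=(6/5)^n$ and $\mathbb Es^2=3^n$. With $M$ groups of size $m$, constant variance then requires $M=\Omega((6/5)^n)$ and $Mm^2=\Omega(3^n)$. Hence it requires $Mm=\Omega(3.6^{n/2})$.

## 6 CONCLUSIONS AND FUTURE WORK

We found the optimal exponential rate for estimating second Rényi entropy and cross-platform fidelity from single-site measurements, for every site dimension. A non-adaptive protocol attains it.

Two gaps remain. Theorems 1 and 2 differ by a factor $1/\varepsilon$ in addition to logarithms. For constant additive error on qubits, our results and those of Anshu et al. (2022) place the optimal base between $\sqrt2$ and $\sqrt{17/5}$, but do not determine it.

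## References

- J. Acharya, C. Canonne, Y. Liu, Z. Sun and H. Tyagi. Interactive inference under information constraints. *IEEE Trans. Inf. Theory*, 2022.
- J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu. Pauli measurements are not optimal for single-copy tomography. *STOC*, 2025.
- J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu. Quantum mixedness testing with Pauli measurements. Preprint, 2026.
- A. Anshu, Z. Landau and Y. Liu. Distributed quantum inner product estimation. *STOC*, 2022.
- A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
- S. Bobkov, F. Götze and C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 2001.
- T. Brydges et al. Probing Rényi entanglement entropy via randomized measurements. *Science*, 2019.
- R. Busa-Fekete and U. Syed. Near-optimal algorithms for private estimation and sequential testing of collision probability. arXiv:2504.13804, 2025.
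- S. Chen, J. Cotler, H.-Y. Huang and J. Li. Exponential separations between learning with and without quantum memory. *FOCS*, 2021.
- S. Chen, B. Huang, J. Li and A. Liu. Tight bounds for quantum state certification with incoherent measurements. *FOCS*, 2022.
- A. Elben, B. Vermersch, C. Roos and P. Zoller. Statistical correlations between locally randomized measurements. *Phys. Rev. A*, 2019.
- A. Elben et al. Cross-platform verification of intermediate scale quantum devices. *Phys. Rev. Lett.*, 2020.
- S. van Enk and C. Beenakker. Measuring $\operatorname{Tr}\rho^n$ on single copies of $\rho$ using random measurements. *Phys. Rev. Lett.*, 2012.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
- S. Grewal, M. Gupta, W. He, A. Sen and M. Singhal. Pauli measurements are near-optimal for pure state tomography. Preprint, 2026.
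- H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.
- Z. Huang, K. Wang and P. Xu. Worst-case sample complexity bounds for distributed inner product estimation with local randomized measurements. arXiv:2605.14256, version of November 2026.
- J. Lee and C. Wadhwa. Optimal purity estimation with incoherent measurements. arXiv:2609.40248, 2026.
- N. Yu. Sample optimal quantum identity testing via Pauli measurements. Preprint, 2020.

---

# Supplementary material

The standard facts (T1)–(T5) used below are stated in Section G.

## A Proof of Theorem 1

The matrix $k$ is the $n$-fold tensor power of $(q+1)I-J$, where $J$ is the $q\times q$ all-ones matrix. It is therefore positive definite, with diagonal entries $d$. So $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for real vectors with $\|\phi(x)\|^2=d$.

Represent a shot by $X=\xi\phi(x)$, so that the score of two shots is $\langle X,X'\rangle$. For a fixed basis $b$, let $\mu=\mathbb EX$ and $\Sigma=\mathbb EXX^\top$. Then
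$$
g=\|\mu\|^2,\qquad s=\|\Sigma\|_F,\qquad 0\le g\le\|\Sigma\|_{op}\le s,\tag{2}
$$
because $\Sigma\succeq\mu\mu^\top$.

**Lemma 1.** *We have $\mathbb E_b\,g(b)=\operatorname{Tr}A^2$. Moreover, $s(b)\le B^{n/2}P(\tau)$ for every product basis $b$.*

*Proof.* Let $\Pi_x$ be the projectors of $b$. Then
$$g(b)=\sum_{x,x'}k(x,x')\operatorname{Tr}\big[(A\otimes A)(\Pi_x\otimes\Pi_{x'})\big].$$
By (1), the expectation of $\sum_{x,x'}k(x,x')\,\Pi_x\otimes\Pi_{x'}$ is the tensor product over sites of $(I+\mathbb S)-I=\mathbb S$. This is the swap of the two copies, which proves the first claim.

Let $p(x)=\operatorname{Tr}\tau\Pi_x$. The matrix with entries $k(x,x')^2$ is the tensor power of $(q^2-1)I+J$, whose largest eigenvalue is $q^2+q-1$. The numbers $p(x)$ are the diagonal entries of $\tau$ in the basis $b$, so
$$
s^2=\sum_{x,x'}p(x)p(x')k(x,x')^2\le(q^2+q-1)^n\|p\|_2^2\le(q^2+q-1)^nP(\tau).
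$$
Since $q^nP(\tau)\ge1$, the right side is at most $B^nP(\tau)^2$. ∎

Whenever we use the fixed rule, we assume that $s_0\ge s(b)$ for all $b$. Define
$$
\Psi(b)=\begin{cases}46\,g\,s_0&\text{for the fixed rule,}\\[2pt] 400\,\big(gs+\sqrt d\,g^{3/2}\big)&\text{for the empirical rule.}\end{cases}
$$
The next lemma bounds the error in one basis by a quantity that vanishes with $g$, however large the noise is.

**Lemma 2.** *Fix $b$ and $m\ge1$. With probability at least $1-2e^{-R/8}$,*
$$(Y_m-g)^2\le\Psi(b)/m.\tag{3}$$

*Proof.* For $m=1$ this follows from $g^2\le gs$. Let $m\ge2$ and $\eta=s/m$.

*The median $Z_m$.* By (2), $\mathbb E\langle X,\mu\rangle^2=\mu^\top\Sigma\mu\le gs$. Also $\mathbb E\langle X,X'\rangle^2=s^2$. By (T1), the average score of a batch has mean $g$ and variance at most $4\eta(g+\eta)$. Chebyshev's inequality and (T2) show that, except with probability $e^{-R/8}$,
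$$|Z_m-g|\le4\sqrt{\eta(g+\eta)}.\tag{4}$$

*The empirical noise level.* The average squared score $V$ of a batch has mean $s^2$. Since $0\le X^\top\Sigma X\le ds$ and $|\langle X,X'\rangle|\le d$,
$$\mathbb E(X^\top\Sigma X)^2\le ds^3,\qquad \mathbb E\langle X,X'\rangle^4\le d^2s^2 .$$
By (T1), $\operatorname{Var}V\le4ds^3/m+4d^2s^2/m^2$. If $s\ge150d/m$, this is at most $s^4/32$, and so $\Pr[V<s^2/2]\le1/8$. Markov's inequality always gives $\Pr[V>8s^2]\le1/8$. Thus, whether or not $s\ge150d/m$, the number $\sqrt{2V}+150d/m$ lies in $[s,\,4s+150d/m]$ with probability at least $3/4$. By (T2), except with probability $e^{-R/8}$,
$$s\le\hat s_m\le4s+150d/m.\tag{5}$$

*The threshold.* Assume (4), and also (5) if the empirical rule is used. Under either rule $\hat s_m\ge s$. There are three cases.

- If $g\le\eta$, then $Z_m\le(1+4\sqrt2)\eta\le7\hat s_m/m$. So $Y_m=0$, and $(Y_m-g)^2\le g\eta$.
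- If $g>\eta$ and $Z_m>7\hat s_m/m$, then $(Y_m-g)^2\le32g\eta$ by (4).
- If $g>\eta$ and $Z_m\le7\hat s_m/m$, then $Y_m=0$ and
$$g\le7\hat s_m/m+\sqrt{32g\eta}\le7\hat s_m/m+g/2+16\eta.$$
Hence $g\le46\hat s_m/m$.

The first two cases give (3). Under the fixed rule, so does the third. Under the empirical rule, the third case and (5) imply that $g\le368s/m$ or $g\le13800d/m^2$. The former gives $mg^2\le368gs$. The latter gives $mg^2\le118\sqrt d\,g^{3/2}$. ∎

**Proposition 1.** *For every $t>0$, the output of Algorithm 1 satisfies*
$$
\Pr\big[|\hat G-\operatorname{Tr}A^2|>t\big]\le\frac{7L\,\mathbb E\Psi}{2^Lt^2}+4\cdot3^{-L}.
$$

*Proof.* Let $\tilde Y_m=Y_m$ when (3) holds, and $\tilde Y_m=g(b)$ otherwise. Then $\tilde Y_1=0$, and $(\tilde Y_m-g)^2\le\Psi/m$ always. Define $\tilde G$ from the variables $\tilde Y_m$ as in the algorithm. There are fewer than $2^L$ groups, and each uses two values of $m$. By Lemma 2,
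$$\Pr[\tilde G\ne\hat G]\le4\cdot2^Le^{-2L}\le4\cdot3^{-L}.$$

The law of $\tilde Y_m$ does not depend on the level at which it is computed. The expectations therefore telescope to $\mathbb E\tilde G=\mathbb E\tilde Y_{2^L}$. By Lemma 1 and Jensen's inequality,
$$(\mathbb E\tilde G-\operatorname{Tr}A^2)^2\le\mathbb E(\tilde Y_{2^L}-g)^2\le2^{-L}\,\mathbb E\Psi.$$

The two estimates in a group share a basis, so
$$\mathbb E(\tilde Y_{2^j}-\tilde Y_{2^{j-1}})^2\le2\,(2^{-j}+2^{1-j})\,\mathbb E\Psi=6\cdot2^{-j}\,\mathbb E\Psi.$$
The groups are independent and level $j$ has $2^{L-j}$ of them. Hence $\operatorname{Var}\tilde G\le6L2^{-L}\,\mathbb E\Psi$. The mean squared error of $\tilde G$ is at most $7L2^{-L}\,\mathbb E\Psi$, and Markov's inequality finishes the proof. ∎

We now prove the theorem. Write $P=P(\rho)$ and $p_h=2^{-h}$. Let $h^*$ be the largest $h$ with $p_h\ge P$. Since $P\ge1/d$, we have $h^*\le\log_2d$.

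Let $L$ be the smallest positive integer with $2^L/L\ge C_1B^{n/2}/\varepsilon^2$, where $C_1$ is a large constant. Since $d^{3/2}\le B^{n/2}\le d^2$, we have $h^*+1\le L=O(\log(d/\varepsilon))$. One run uses $LR2^L=O(L^3B^{n/2}/\varepsilon^2)$ copies.

For $h\le h^*$, Lemma 1 shows that $s_0=B^{n/2}p_h$ bounds every $s(b)$, and that $\mathbb E\Psi=46PB^{n/2}p_h$. By Proposition 1, the event
$$|\hat G_h-P|\le\varepsilon p_h/8\quad\text{for all }h\le h^*$$
fails with probability at most
$$
\frac{7\cdot46\cdot64}{C_1}\sum_{h\le h^*}\frac P{p_h}+4L3^{-L}.
$$
The sum is at most $2$, so this probability is at most $1/10$ when $C_1$ is large enough.

Suppose the event holds. Since $P>p_{h^*}/2$, we have $\hat G_{h^*}>p_{h^*}/4$, so the search stops at some $h\le h^*$. At that index $P\ge p_h/4-p_h/8=p_h/8$. Therefore $|\hat G_h-P|\le\varepsilon P$. By (T2), the median of $O(\log\frac1\delta)$ runs has the required confidence. ∎

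## B Proof of Corollary 1

Relative error $\varepsilon/2$ in $P(\rho)$ gives error at most $\varepsilon$ in $S_2(\rho)$.

For the fidelity, let $\tau=(\rho+\sigma)/2$ and $P_{\max}=\max\{P(\rho),P(\sigma)\}$. Then
$$\operatorname{Tr}\rho\sigma=2P(\tau)-\tfrac12P(\rho)-\tfrac12P(\sigma),\tag{6}$$
and $P(\tau)\le P_{\max}$ by convexity. Estimate the three purities to relative error $\varepsilon'=\varepsilon/5$, each with failure probability $\delta/3$. The numerator of $\mathcal F$ then has error at most $3\varepsilon'P_{\max}$, and the denominator has error at most $\varepsilon'P_{\max}$. Since $0\le\mathcal F\le1$, the ratio has error at most $4\varepsilon'/(1-\varepsilon')\le\varepsilon$. ∎

## C Proof of Theorem 2

### C.1 The hard states

Choose Hermitian matrices $E_0=I,E_1,\dots,E_{q^2-1}$ on one site with $\operatorname{Tr}E_aE_{a'}=q\,\mathbf 1\{a=a'\}$. For qubits, take the Pauli matrices. The completeness relation $\sum_{a\ge0}E_a\otimes E_a=q\,\mathbb S$ gives, for every unit vector $\psi$,
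$$
\sum_{a\ge1}E_a^2=(q^2-1)I,\qquad\sum_{a\ge1}\langle\psi|E_a|\psi\rangle^2=q-1.\tag{7}
$$

For $1\le w\le n$, let $\mathcal W$ be the set of tensor products of these matrices with exactly $w$ non-identity factors. Put
$$
D=|\mathcal W|=\binom nw(q^2-1)^w,\qquad K=\binom nw(q-1)^w .
$$
For a product unit vector $\psi$, let $z(\psi)=(\langle\psi|E|\psi\rangle)_{E\in\mathcal W}$. By (7), $\|z(\psi)\|^2=K$.

For $\theta\in\mathbb R^D$, define
$$
H(\theta)=\sum_{E\in\mathcal W}\theta_EE,\qquad\rho_\theta=\frac{I+H(\theta)}d .
$$
If $\|H(\theta)\|_{op}\le1$, then $\rho_\theta$ is a state of purity $(1+\|\theta\|^2)/d$.

**Lemma 3.** *Suppose $D\ge d^{3/2}/(4\sqrt n)$, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^D$. Then $\mathbb E\|H(\gamma)\|_{op}\le C_0\sqrt D$ for an absolute constant $C_0$.*

*Proof.* Apply (T4). By (7), $\sum_{E\in\mathcal W}E^2=DI$, so $\varsigma^2=D$. The matrices $E/\sqrt d$ are orthonormal, so $v^2=d$. The resulting bound is
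$$\sqrt D\,\Big(2+C\,\big(d\log^3d/D\big)^{1/4}\Big).$$
Since $n\le\log_2d$, the hypothesis bounds $d\log^3d/D$ by an absolute constant. ∎

We have $D^2/K=\binom nw\big((q-1)(q+1)^2\big)^w$ and $1+(q-1)(q+1)^2=B$. By (T3), we can choose $w\ge1$ with
$$D^2/K\ge B^n/(4\sqrt n).\tag{8}$$
This choice satisfies the hypothesis of Lemma 3, because $D=(D^2/K)(q+1)^{-w}$ and $B/(q+1)\ge q^2-1\ge q^{3/2}$.

The set $\mathcal C=\{\theta:\|H(\theta)\|_{op}\le\frac12\}$ is compact, convex and symmetric. The Euclidean projection $\pi$ onto $\mathcal C$ is therefore odd and $1$-Lipschitz. Our prior is
$$\theta=\pi(a\gamma),\qquad a^2=100\varepsilon/D.$$

By Lemma 3 and Markov's inequality, $\Pr[a\gamma\notin\mathcal C]\le20C_0\sqrt\varepsilon$. This is at most $1/20$ if $\varepsilon_0$ is small. Since $D\ge3$, the chi-square Chernoff bound gives
$$\Pr\big[\|\gamma\|^2<D/20\big]\le(e^{19/20}/20)^{D/2}\le1/20.$$
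So $\|\theta\|^2\ge5\varepsilon$ with probability at least $0.9$. In that case, for small $\varepsilon_0$,
$$
S_2(\rho_\theta)<S_2(I/d)-2\varepsilon,\qquad\mathcal F(\rho_\theta,I/d)=\frac1{1+\|\theta\|^2}<1-2\varepsilon .
$$

For the fidelity problem fix $\sigma=I/d$, whose measurements can be simulated with random coins. Consider a successful protocol for either problem that uses $N$ copies. Let $\mathbb Q_\theta$ be the law of its transcript on $\rho_\theta$, and let $\bar{\mathbb Q}=\mathbb E_\theta\mathbb Q_\theta$. Its output distinguishes $\bar{\mathbb Q}$ from $\mathbb Q_0$, so
$$\operatorname{TV}(\bar{\mathbb Q},\mathbb Q_0)\ge\tfrac23-\big(\tfrac13+\tfrac1{10}\big)>\tfrac15.\tag{9}$$

### C.2 The information in a transcript

**Lemma 4.** *Every separable protocol with $N$ copies satisfies $\operatorname{KL}(\bar{\mathbb Q}\,\|\,\mathbb Q_0)\le a^4KN^2$.*

*Proof.* It suffices to prove the bound for each value of the random coins. We may also refine every POVM into elements $c_y|\psi_y\rangle\langle\psi_y|$ with product unit vectors $\psi_y$, since refinement cannot decrease the divergence.

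Given the past, outcome $y$ has probability $c_y/d$ under $\mathbb Q_0$. Under $\mathbb Q_\theta$ it has probability $(c_y/d)(1+\langle\theta,z(\psi_y)\rangle)$. Let $z_t$ be the vector $z(\psi_y)$ observed at step $t$. Every $E\in\mathcal W$ is traceless, and $\langle\psi|H|\psi\rangle^2\le\langle\psi|H^2|\psi\rangle$ for Hermitian $H$. Hence, for all $u\in\mathbb R^D$,
$$
\mathbb E_{\mathbb Q_0}[z_t\mid\text{past}]=0,\qquad\mathbb E_{\mathbb Q_0}[\langle u,z_t\rangle^2\mid\text{past}]\le\frac{\operatorname{Tr}H(u)^2}d=\|u\|^2.\tag{10}
$$

After $t$ steps, the likelihood ratio and the posterior mean are
$$
\Lambda_t(\theta)=\prod_{r\le t}(1+\langle\theta,z_r\rangle),\qquad\bar\theta_t=\frac{\mathbb E_\theta[\theta\Lambda_t]}{\mathbb E_\theta\Lambda_t}.
$$
Under $\bar{\mathbb Q}$, the next outcome has conditional likelihood ratio $1+\langle\bar\theta_t,z_{t+1}\rangle$. The chain rule, the inequality $\operatorname{KL}\le\chi^2$ and (10) give
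$$\operatorname{KL}(\bar{\mathbb Q}\,\|\,\mathbb Q_0)\le\sum_{t=0}^{N-1}\mathbb E_{\bar{\mathbb Q}}\|\bar\theta_t\|^2.\tag{11}$$

Fix a transcript and a unit vector $u$. The function $f(\gamma)=\langle u,\pi(a\gamma)\rangle$ is $a$-Lipschitz, and it has mean zero because it is odd. The function $\ell(\gamma)=\Lambda_t(\pi(a\gamma))$ is Lipschitz. Almost everywhere, with $\theta=\pi(a\gamma)$,
$$
\|\nabla\ell\|\le a\,\Lambda_t(\theta)\,\|\Gamma_t(\theta)\|,\qquad\text{where }\ \Gamma_t(\theta)=\sum_{r\le t}\frac{z_r}{1+\langle\theta,z_r\rangle}.
$$
By (T5), $|\mathbb E[f\ell]|\le a\,\mathbb E\|\nabla\ell\|$. Taking the supremum over $u$ gives
$$\|\bar\theta_t\|\le a^2\,\frac{\mathbb E_\theta\big[\Lambda_t\|\Gamma_t\|\big]}{\mathbb E_\theta\Lambda_t}.$$
The fraction is a posterior expectation. By Jensen's inequality,
$$\mathbb E_{\bar{\mathbb Q}}\|\bar\theta_t\|^2\le a^4\,\mathbb E_\theta\,\mathbb E_{\mathbb Q_\theta}\|\Gamma_t(\theta)\|^2.$$

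By the first identity in (10), the summands of $\Gamma_t(\theta)$ are martingale differences under $\mathbb Q_\theta$. The conditional mean squared norm of each is
$$\mathbb E_{\mathbb Q_0}\!\left[\frac{K}{1+\langle\theta,z_r\rangle}\,\middle|\,\text{past}\right]\le2K,$$
because $\theta\in\mathcal C$. So $\mathbb E_{\bar{\mathbb Q}}\|\bar\theta_t\|^2\le2a^4Kt$. Substituting into (11) proves the lemma. ∎

Pinsker's inequality, (9) and Lemma 4 give $a^2\sqrt K\,N\ge\sqrt2/5$. By the definition of $a$ and by (8),
$$N=\Omega\!\left(\frac D{\varepsilon\sqrt K}\right)=\Omega\!\left(\frac{B^{n/2}}{n^{1/4}\varepsilon}\right).\qquad∎$$

## D Proof of Theorem 3

Let $N=Mm$. We use the notation of Section C.1, and we decrease $\varepsilon_0$ if necessary.

*Many bases are needed.* The entropies of $I/d$ and $(I+E_3^{\otimes n})/d$ differ by $\log2>2\varepsilon$. Their outcome distributions agree in all but one of the $3^n$ Pauli bases. The total variation distance between the transcripts is thus at most $M3^{-n}$. It must be at least $1/3$, so $M\ge3^{n-1}$.

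*Many bases give too few pairs.* By (T3), choose $w\ge1$ with
$$9^wD=\binom nw27^w\ge\frac{28^n}{4\sqrt n}.$$
Since $28/9>2^{3/2}$, Lemma 3 applies.

Let $\theta$ be uniform on $\{\pm a\}^D$, now with $a^2=5\varepsilon/D$. By Jensen's inequality, the expected norm of a Rademacher series is at most $\sqrt{\pi/2}$ times that of the corresponding Gaussian series. So for small $\varepsilon_0$, the event $\|H(\theta)\|_{op}\le1$ has probability at least $0.99$. Our prior is $\theta$ conditioned on this event. Every state in its support has entropy $\log d-\log(1+5\varepsilon)<\log d-2\varepsilon$.

Call $E\in\mathcal W$ *visible* in a Pauli basis if the basis matches every non-identity factor of $E$. Label outcomes by $x\in\{\pm1\}^n$. The likelihood ratio of one outcome against $I/d$ is
$$1+\sum_{E\text{ visible}}\theta_E\prod_{i\in\operatorname{supp}E}x_i.$$
Distinct visible operators have distinct supports, so these monomials are orthonormal.

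Condition on the bases, and let $N_E$ be the number of shots in which $E$ is visible. Let $\chi^2$ be the divergence of the mixture from the null. For independent draws $\theta,\theta'$ from the prior,
$$
1+\chi^2=\mathbb E\prod_{t=1}^N\Big(1+\sum_{E\text{ visible at }t}\theta_E\theta'_E\Big)
\le\frac{\prod_E\cosh(a^2N_E)}{0.99^2}\le\frac{\exp\big(\frac12a^4\sum_EN_E^2\big)}{0.99^2}.
$$
The first inequality bounds each nonnegative factor $1+y$ by $e^y$ and then removes the conditioning of the prior.

Each $N_E/m$ is binomial with parameters $M$ and $3^{-w}$. Since $M\ge3^{n-1}$,
$$\mathbb EN_E^2\le N^29^{-w}(1+3^w/M)\le4N^29^{-w}.$$
Therefore
$$\mathbb E\Big[a^4\sum_EN_E^2\Big]\le\frac{100\,\varepsilon^2N^2}{9^wD}.$$

Suppose the right side is at most $10^{-3}$. Then with probability at least $0.9$ over the bases, $a^4\sum_EN_E^2\le0.01$ and so $\chi^2\le0.04$. The overall total variation distance is at most $0.1+\frac12\sqrt{0.04}<1/3$, and the protocol fails. Hence
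$$N=\Omega\big(\sqrt{9^wD}/\varepsilon\big)=\Omega\big(28^{n/2}/(n^{1/4}\varepsilon)\big).\qquad∎$$

## E Proof of Theorem 4

A Haar-random basis of qubit $i$ is the eigenbasis of $u_i\cdot E=\sum_{c=1}^3u_{i,c}E_c$, where $u_i$ is uniform on the unit sphere of $\mathbb R^3$. Label its outcomes by $x_i=\pm1$. At one site the kernel is $(1+3x_ix_i')/2$, and its square is $(5+3x_ix_i')/2$.

For $S\subseteq[n]$, define
$$
f_S=\operatorname{Tr}\Big[A\bigotimes_{i\in S}u_i\cdot E\Big],\qquad h_S=\operatorname{Tr}\Big[\tau\bigotimes_{i\in S}u_i\cdot E\Big],
$$
with the identity on the other sites. Both are linear in each $u_i$ with $i\in S$. Expanding the products over sites gives
$$
g=2^{-n}\sum_S3^{|S|}f_S^2,\qquad s^2=\sum_T\Big(\frac52\Big)^{n-|T|}\Big(\frac32\Big)^{|T|}h_T^2.\tag{12}
$$

In the next two lemmas, $\|\cdot\|_r$ denotes the $L^r$ norm over the random bases. The first is the usual tensorization of a Khintchine-type inequality.

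**Lemma 5.** *Let $r\ge2$ and $\lambda_r=3(r+1)^{-2/r}$. If $F$ is a sum of squares of multilinear forms in $u_1,\dots,u_t$, then $\|F\|_{r/2}\le\lambda_r^t\,\mathbb EF$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. By Minkowski's inequality, it suffices to treat a single square $F=f^2$. Write $f=\sum_{c=1}^3u_{t,c}f_c$ and put $F'=\sum_cf_c^2$.

Each coordinate of a uniform point on the sphere is uniform on $[-1,1]$. So, given $u_1,\dots,u_{t-1}$, the variable $f$ is uniform on $[-\sqrt{F'},\sqrt{F'}]$. It follows that $\|f^2\|_{r/2}=(r+1)^{-2/r}\|F'\|_{r/2}$ and $\mathbb EF'=3\,\mathbb Ef^2$. Applying the induction hypothesis to $F'$ completes the proof. ∎

**Lemma 6.** *Let $G=\operatorname{Tr}A^2$. Then*
$$\mathbb E[gs]\le(17/5)^{n/2}\,G,\qquad\sqrt d\;\mathbb E[g^{3/2}]\le(27/8)^{n/2}\,G^{3/2}.$$

*Proof.* Apply Lemma 5 with $r=3$ to each term of $g$ in (12). Since $\lambda_3\ge1$, Minkowski's inequality gives $\|g\|_{3/2}\le\lambda_3^nG$. As $\sqrt2\,\lambda_3^{3/2}=\sqrt{27/8}$, the second claim follows.

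For the first claim, fix $S$ and $T$. Let $F_1$ be the average of $f_S^2$ over the sites in $S\setminus T$. Let $F_2$ be the average of $h_T^2$ over the sites in $T\setminus S$. Both are sums of squares of multilinear forms in $(u_i)_{i\in S\cap T}$. By Cauchy–Schwarz and Lemma 5 with $\lambda_4^2=9/5$,
$$
\mathbb E[f_S^2h_T^2]=\mathbb E[F_1F_2]\le\|F_1\|_2\|F_2\|_2\le(9/5)^{|T|}\;\mathbb Ef_S^2\;\mathbb Eh_T^2 .
$$
Also $\mathbb Eh_T^2=3^{-|T|}\sum_{\operatorname{supp}E=T}(\operatorname{Tr}\tau E)^2$, where $E$ ranges over Pauli strings. Write $|E|$ for the size of the support of $E$. Summing over $S$ and $T$ in (12) gives
$$
\mathbb E[gs^2]\le G\sum_E\Big(\frac52\Big)^{n-|E|}\Big(\frac9{10}\Big)^{|E|}(\operatorname{Tr}\tau E)^2 .
$$
Since $\sum_{c=1}^3E_c\otimes E_c=2\mathbb S-I$, the last sum equals
$$
\operatorname{Tr}\Big[(\tau\otimes\tau)\Big(\tfrac85I+\tfrac95\mathbb S\Big)^{\otimes n}\Big]\le\Big(\frac{17}5\Big)^n .
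$$
Finally, Cauchy–Schwarz gives $\mathbb E[gs]\le\sqrt{\mathbb Eg\cdot\mathbb E[gs^2]}\le(17/5)^{n/2}G$. ∎

Every source has $G\le1$, and $27/8<17/5$. Under the empirical rule we therefore have
$$\mathbb E\Psi\le800\,(17/5)^{n/2}\,G.$$
Let $\varepsilon'=\varepsilon/3$. Choose the smallest $L$ with $2^L/L\ge C_2(17/5)^{n/2}/\varepsilon'^2$, where $C_2$ is a large constant. By Proposition 1, with probability at least $0.9$,
$$|\hat G-G|\le\varepsilon'\sqrt G.$$
When $G=0$, this follows by letting $t\downarrow0$ in the proposition. On this event,
$$|\hat G-G|\le\varepsilon'\qquad\text{and}\qquad\Big|\sqrt{\max\{\hat G,0\}}-\sqrt G\Big|\le\varepsilon'.$$

The first inequality gives the purities of $\rho$, $\sigma$ and $(\rho+\sigma)/2$ within $\varepsilon'$. By (6), it gives $\operatorname{Tr}\rho\sigma$ within $\varepsilon$. The second inequality, applied to the source with $A=(\rho-\sigma)/2$, gives $\|\rho-\sigma\|_F=2\sqrt G$ within $\varepsilon$.

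Each run takes $O(L^3(17/5)^{n/2}/\varepsilon^2)$ shots, where $L=O(\log(d/\varepsilon))$. Taking the median of $O(\log\frac1\delta)$ runs for each source completes the proof. ∎

## F Proof of Corollary 2

If $\|\rho-\sigma\|_1\ge\varepsilon$, then $\|\rho-\sigma\|_F\ge\varepsilon2^{-n/2}$. Apply Theorem 4 with accuracy $\varepsilon2^{-n/2}/3$, and compare the estimate with $\varepsilon2^{-n/2}/2$. This uses $\tilde O\big(2^n(17/5)^{n/2}/\varepsilon^2\big)=\tilde O\big((68/5)^{n/2}/\varepsilon^2\big)$ copies. ∎

## G Technical tools

**(T1) Variance of an all-pairs average.** Let $U$ be the average of a symmetric kernel $\kappa$ over all pairs from $m\ge2$ i.i.d. samples. Put $\zeta_1=\operatorname{Var}\mathbb E[\kappa(X,X')\mid X]$ and $\zeta_2=\operatorname{Var}\kappa(X,X')$. Hoeffding's formula gives
$$\operatorname{Var}U=\frac{4(m-2)\zeta_1+2\zeta_2}{m(m-1)}\le\frac{4\zeta_1}m+\frac{4\zeta_2}{m^2}.$$

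**(T2) Medians.** Suppose each of $R$ independent variables lies in a fixed interval with probability at least $3/4$. By Hoeffding's inequality, their median lies in that interval with probability at least $1-e^{-R/8}$.

**(T3) The largest binomial term.** If $c>1$, then some $w\in\{1,\dots,n\}$ satisfies $\binom nwc^w\ge(1+c)^n/(4\sqrt n)$. Indeed, by Chebyshev's inequality, a binomial distribution puts mass at least $3/4$ on at most $3\sqrt n$ integers. The term $w=0$ is not the largest because $c>1$.

**(T4) Gaussian matrix series** (Bandeira et al., 2023). Let $A_i$ be Hermitian $d\times d$ matrices, and let $\gamma_i$ be independent standard Gaussians. Put $\varsigma^2=\|\sum_iA_i^2\|_{op}$ and $v^2=\sup_{\|M\|_F\le1}\sum_i|\operatorname{Tr}A_iM|^2$. For an absolute constant $C$,
$$\mathbb E\Big\|\sum_i\gamma_iA_i\Big\|_{op}\le2\varsigma+C\sqrt{v\varsigma}\,(\log d)^{3/4}.$$

**(T5) Gaussian covariance identity** (see Bobkov et al., 2001). For Lipschitz functions $f,\ell$ and independent standard Gaussian vectors $\gamma,\gamma'$,
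$$\operatorname{Cov}\big(f(\gamma),\ell(\gamma)\big)=\int_0^1\mathbb E\Big\langle\nabla f(\gamma),\,\nabla\ell\big(r\gamma+\sqrt{1-r^2}\,\gamma'\big)\Big\rangle\,dr.$$
In particular, if $f$ is $a$-Lipschitz, then $|\operatorname{Cov}(f(\gamma),\ell(\gamma))|\le a\,\mathbb E\|\nabla\ell(\gamma)\|$.
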